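# Nearly Tight Complexity Bounds for Deterministic Methods with Parameters on Symmetric Indirectly Positive Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** A method with parameters for the spectral radius of a nonnegative tensor repeatedly rescales the coordinates of a vector and computes a tensor–vector product. We determine, up to logarithmic factors, how many products the best deterministic method needs on symmetric indirectly positive tensors of fixed order $m$. If the row sums are at most $1$ and the entries of the representation matrix are at least $\beta$, the worst-case number for absolute error $\varepsilon$ is $\min\{\beta^{-(m-1)/(4m-2)},\varepsilon^{-1/2}\}$. For the corresponding symmetric essentially positive tensors, the exponent of $1/\beta$ is $1/6$ in every order. In dimension $n$, with $\beta\leqslant n^{-3/2}$ and $\varepsilon\leqslant n^{-1/2}$, the number is $n^{1/4}$. The lower bounds lose only a constant. The upper bounds lose a factor $\ln^6(1/(\beta\varepsilon))$, assume exact arithmetic, and count only products.

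**Keywords** Nonnegative tensor · Indirectly positive tensors · Spectral radius · Lower bound · Complexity

**Mathematics Subject Classification** 15A18 · 15A69 · 65Y20

## 1 Introduction

The standard method for the spectral radius of a nonnegative tensor is the NQZ method of Ng, Qi and Zhou [1]. Its convergence was studied in [2–4]. Zhang and Qi [5] found an explicit linear rate for essentially positive tensors, and related classes were treated in [6,7]. Li, Yang and He [8] introduced indirectly positive tensors and obtained an explicit linear rate on them for a method with a parameter $p$. If the row sums are of size $1$ and the smallest positive entries are of size $\beta$, the estimates of [5,8] guarantee nothing better than order $\beta^{-1}\ln(1/\varepsilon)$ iterations. For symmetric matrices with entries at least $\beta$, the standard Lanczos bound has $\beta^{-1/2}$ in place of $\beta^{-1}$.

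The method of [8] is one instance of the update $x_i^{(k+1)}=\mu_ix_i^{(k)}$, and its authors expect other multipliers $\mu_i$ to do better. A limit on such improvements must apply to every way of choosing the next vector. Limits of this kind are known for general matrices [9–11]. For example, order $n$ products are needed to find the largest eigenvalue of a symmetric $n\times n$ matrix to inverse polynomial accuracy [10]. Those proofs use orthogonal transformations, which destroy nonnegativity. The lower bounds of Lee and Ryu [12] use stochastic matrices, but confine the steps to the span of earlier residuals. Graph problems have been studied with matrix–vector queries in [13,14], while the fast Perron algorithms of [15] read the entries.

We prove lower and upper bounds for arbitrary deterministic choices. On symmetric indirectly positive tensors of fixed order $m$, with row sums at most $1$ and representation entries at least $\beta$, the optimal number of products is

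$$\min\left\{\beta^{-\frac{m-1}{4m-2}},\ \varepsilon^{-1/2}\right\}$$

up to logarithmic factors. Thus the exponent of $1/\beta$ can be brought below $1/4$, but no further than $(m-1)/(4m-2)$. On symmetric essentially positive tensors the optimal exponent is $1/6$. The lower bounds remain valid for the larger nonsymmetric classes, where we do not claim that they are sharp. Randomized methods are not covered.

Section 2 describes the model and the known results that we use. Section 3 constructs the hard tensors. Section 4 gives a method that nearly attains the lower bounds, and Sect. 5 compares the bounds.

Throughout, $m\geqslant2$ is fixed, $d=m-1$, $0<\beta,\varepsilon\leqslant1/2$, and $\Lambda=\ln(1/(\beta\varepsilon))$. Constants may depend on $m$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_C$ for the indicator of a set $C$, and $x\circ y$, $x^{[t]}$ for entrywise products and powers. The symbol $\leqslant$ is entrywise, and $\preceq$ is the positive semidefinite order.

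## 2 Preliminaries

We begin with the tensor classes, and then define the methods.

**Definition 2.1** For a nonnegative tensor $\mathcal A$ of order $m$ and dimension $n$, let

$$(\mathcal Ax^{d})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$

The spectral radius $\rho(\mathcal A)$ is the largest $|\lambda|$ such that $\mathcal Ax^d=\lambda x^{[d]}$ has a nonzero complex solution. The row sums are the entries of $\mathcal A\mathbf 1^d$. For $x>0$, put $\lambda_i(x)=(\mathcal Ax^d)_i/x_i^d$, with maximum $\bar\lambda(x)$ and minimum $\underline\lambda(x)$.

A symmetric tensor is determined by its form $f(x)=x^{\mathrm T}\mathcal Ax^d$. We have $\mathcal Ax^d=\nabla f(x)/m$, and we write $\mathcal Ax^{m-2}$ for the matrix $\nabla^2f(x)/(md)$.

**Definition 2.2** ([4,5,8]) The $(i,j)$ entry of the representation $G(\mathcal A)$ is the sum of the $a_{ii_2\cdots i_m}$ with $j\in\{i_2,\dots,i_m\}$. The tensor is indirectly positive if $G(\mathcal A)>0$, and essentially positive if $a_{ij\cdots j}>0$ for all $i,j$.

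The index $j$ can occupy $d$ positions, so symmetric nonnegative tensors satisfy

$$\mathcal A\mathbf 1^{m-2}\leqslant G(\mathcal A)\leqslant d\,\mathcal A\mathbf 1^{m-2}.\tag{2.1}$$

**Definition 2.3** The class $\mathrm{IP}(\beta)$ consists of the symmetric nonnegative tensors of order $m$ with row sums at most $1$ and $G(\mathcal A)_{ij}\geqslant\beta$ for all $i,j$. Its subclass $\mathrm{EP}(\beta)$ is defined by $a_{ij\cdots j}\geqslant\beta$ for all $i,j$.

By symmetry, the last condition is the same as $a_{i\cdots ij}\geqslant\beta$. This is the positivity pattern in Theorems 3.10 and 4.6 of [8].

**Lemma 2.4** ([3,16]) *Let $\mathcal A\in\mathrm{IP}(\beta)$ have form $f$. Then $\rho(\mathcal A)$ has a positive eigenvector, $\underline\lambda(x)\leqslant\rho(\mathcal A)\leqslant\bar\lambda(x)$ for all $x>0$, and*

$$\rho(\mathcal A)=\max\Big\{f(x):x\geqslant0,\ \sum_ix_i^m=1\Big\}.$$

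**Algorithm 2.5** (General method with parameters)

Step 1 Given $m,n,\beta,\varepsilon$, choose $x^{(1)}\in\mathbb R^n$ and set $k=1$.

Step 2 Compute the product $\mathcal A(x^{(k)})^d$.

Step 3 By any deterministic rule based on the data so far, either output an estimate of $\rho(\mathcal A)$, or choose $x^{(k+1)}\in\mathbb R^n$, increase $k$, and return to Step 2.

For positive vectors, Step 3 is an arbitrary choice of multipliers $\mu_i$. Products with a known shift or perturbation of $\mathcal A$ can be computed from products with $\mathcal A$. Hence all the algorithms of [8] have this form.

**Definition 2.6** For a class $X$, let $\mathrm{comp}_n(X,\varepsilon)$ be the least number of products with which some such method estimates $\rho(\mathcal A)$ within $\varepsilon$ for every $n$-dimensional $\mathcal A\in X$. Put $\mathrm{comp}(X,\varepsilon)=\sup_n\mathrm{comp}_n(X,\varepsilon)$.

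Section 4 uses two further known results.

**Lemma 2.7** (Kashin, Garnaev and Gluskin; see [17]) *There is an absolute constant $C_0$ such that, for $1\leqslant t\leqslant s$, some $t\times s$ matrix $\Phi$ satisfies $\|z\|_2\leqslant C_0\sqrt{\ln(es)/t}\,\|z\|_1$ for all $z\in\ker\Phi$.*

**Lemma 2.8** ([18]) *Let $M,N$ be symmetric positive definite, and let $\chi$ be the ratio of the extreme eigenvalues of $NM$. The preconditioned conjugate gradient method for $My=b$ uses one product with each of $M,N$ per step. In $j$ steps it multiplies the $M$-norm of the error by at most $2\exp(-j/\sqrt\chi)$.*

## 3 Lower Bound Analysis for Algorithm 2.5

We construct two tensors that give the same first $k$ products and have different spectral radii. The argument is a resisting oracle in the sense of [9]. Its hidden directions are nearly sign vectors, obtained by the vertex rounding familiar from discrepancy theory [19]. This keeps the entries nonnegative.

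Fix $k\geqslant1$ and put

$$K=2k+2,\qquad \eta=\frac{4}{m(2K+1)^2},\qquad b=\lceil 8K/\eta\rceil,\qquad N=Kb.$$

Then $1/\eta=O(k^2)$ and $N=O(k^4)$. Divide $\{1,\dots,N\}$ into $K$ layers of size $b$. Call $\sigma\in[-1,1]^b$ *admissible* if its entries sum to zero and at most $K$ of them lie in $(-1,1)$.

Given admissible $\sigma_1,\dots,\sigma_K$, let $Z$ be the $2K\times N$ matrix whose row $(t,\pm)$ equals $(\mathbf 1\pm\sigma_t)/2$ on layer $t$ and vanishes elsewhere. It is nonnegative, with column sums $1$ and row sums $b/2$.

Let $P^+$ be the weighted adjacency matrix of the two paths

$$(1,+),\dots,(K,+)\qquad\text{and}\qquad(1,-),\dots,(K,-),$$

with edge weights $1/2$ and with diagonal entries $1/2$ at $(1,+)$ and $(K,+)$. Obtain $P^-$ by crossing the two edges between layers $k+1$ and $k+2$. Define

$$Q^\pm=\frac2bZ^{\mathrm T}P^\pm Z,\qquad \phi^\pm(x)=\sum_{i,j=1}^Nq^\pm_{ij}x_i^dx_j.$$

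The symmetric tensor with form $\phi^\pm$ is nonnegative, and its product with $x$ is

$$\frac1m\left(d\,x^{[d-1]}\circ Q^\pm x+Q^\pm x^{[d]}\right).\tag{3.1}$$

Its row sums are $Q^\pm\mathbf 1=Z^{\mathrm T}P^\pm\mathbf 1\leqslant\mathbf 1$.

**Lemma 3.1** *We have $\phi^-(x)\leqslant(1-\eta)\sum_{i\leqslant N}x_i^m$ for all $x\geqslant0$. For some nonzero $x\in\mathbb R^N_+$, we have $\phi^+(x)\geqslant(1-\eta/4)\sum_{i\leqslant N}x_i^m$.*

*Proof* The graph of $P^-$ consists of two paths, each with a loop at exactly one end. Number either path from that end and put $\vartheta=\pi/(2K+1)$. The vector $(\cos((j-\frac12)\vartheta))_{j=1}^K$ is a positive eigenvector, so

$$\rho(P^-)=\cos\vartheta\leqslant1-\frac{2}{(2K+1)^2}=1-\frac{m\eta}2.$$

The row and column sums of $Z$ give $\|Z\|_2^2\leqslant b/2$. Hence $y^{\mathrm T}Q^-y\leqslant(1-m\eta/2)\|y\|_2^2$ for all $y$. For $y=x^{[m/2]}$, the weighted arithmetic–geometric mean inequality gives

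$$x_i^dx_j\leqslant\frac{m-2}{m}x_i^m+\frac2my_iy_j.$$

Multiplying by $q^-_{ij}$ and summing proves the first assertion.

For the second, let $x$ be the indicator of the positions at which the $\sigma_t$ exceed $-1$. Each layer has at most $b/2+K$ such positions, and $(Zx)_{(t,+)}=b/2$. The entries of $P^+$ on its first path sum to $K$. Therefore $\phi^+(x)=x^{\mathrm T}Q^+x\geqslant Kb/2$, and

$$\frac{\phi^+(x)}{\sum_i x_i^m}\geqslant\frac{b/2}{b/2+K}\geqslant1-\frac{2K}b\geqslant1-\frac\eta4.\qquad\square$$

**Lemma 3.2** *Fix $n\geqslant N$ and a form $\psi$ of degree $m$ in $n$ variables. For every instance of Algorithm 2.5 there are admissible $\sigma_1,\dots,\sigma_K$ such that the symmetric tensors $\mathcal A^\pm$ with forms $\frac12\phi^\pm+\psi$ give the same first $k$ products.*

*Proof* The block of $Q^\pm$ between layers $t$ and $t+1$ is

$$\frac1{2b}\left(\mathbf 1\mathbf 1^{\mathrm T}+\sigma_t\sigma_{t+1}^{\mathrm T}\right),$$

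except that in $Q^-$ the second term changes sign for $t=k+1$. The only nonzero diagonal blocks are the first and last, which depend only on $\sigma_1$ and $\sigma_K$.

We may assume that the method asks for at least $k$ products. Choose admissible $\sigma_1,\sigma_K$ in advance. When the method presents $x^{(j)}$, where $j\leqslant k$, choose $\sigma_{j+1}$ and $\sigma_{K-j}$. Require each to be orthogonal to $\mathbf 1$ and to the restrictions to its layer of

$$x^{(1)},\ (x^{(1)})^{[d]},\ \dots,\ x^{(j)},\ (x^{(j)})^{[d]}.$$

These are fewer than $K$ homogeneous equations. Any vertex of the polytope that they cut out of $[-1,1]^b$ is therefore admissible.

Every $\sigma_t$ with $j+1\leqslant t\leqslant K-j$, whether chosen now or later, is orthogonal to the restrictions of $x^{(j)}$ and $(x^{(j)})^{[d]}$. The products of $Q^\pm$ with these two vectors thus involve only the $\sigma_t$ already chosen. The indicated range contains $k+1$ and $k+2$, so the products do not involve the exceptional sign. By (3.1), we can return an answer that is correct for both final tensors. $\square$

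**Theorem 3.3** *There is $c=c(m)>0$ such that*

(1) $\mathrm{comp}(\mathrm{IP}(\beta),\varepsilon)\geqslant\lfloor c\min\{\beta^{-(m-1)/(4m-2)},\varepsilon^{-1/2}\}\rfloor$;

(2) $\mathrm{comp}(\mathrm{EP}(\beta),\varepsilon)\geqslant\lfloor c\min\{\beta^{-1/6},\varepsilon^{-1/2}\}\rfloor$;

(3) $\mathrm{comp}_n(\mathrm{EP}(\beta),\varepsilon)\geqslant\lfloor cn^{1/4}\rfloor$ *if $\beta\leqslant n^{-3/2}$ and $\varepsilon\leqslant n^{-1/2}$.*

*Proof* Let $k$ be the right-hand side, and assume $k\geqslant1$. For small $c$ we have $\varepsilon<\eta/8$. It suffices to find a form $\psi$ whose tensor lies in the required class and has row sums at most $1/2$, and for which

$$\tfrac12\phi^-(x)+\psi(x)\leqslant\tfrac12-\tfrac38\eta\qquad\Big(x\geqslant0,\ \sum_ix_i^m=1\Big).\tag{3.2}$$

Indeed, both $\mathcal A^\pm$ then belong to the class. Lemmas 2.4 and 3.1 give $\rho(\mathcal A^+)\geqslant\frac12-\frac18\eta$, so the spectral radii differ by more than $2\varepsilon$. By Lemma 3.2, a method using at most $k$ products fails on one of them.

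For (2), take $n=N$. For (3), use the given $n$. If $c$ is small, then in both cases $n\geqslant N$ and $m\beta n\leqslant\eta/8$. Put

$$\psi(x)=m\beta\Big(\sum_{i=1}^nx_i^d\Big)\Big(\sum_{j=1}^nx_j\Big).$$

The entries of its tensor with indices $(i,j,\dots,j)$ are at least $\beta$, and the row sums equal $m\beta n$. Hölder's inequality gives $\psi(x)\leqslant m\beta n\sum_i x_i^m$. Together with Lemma 3.1, this proves (3.2).

For (1), take $n=\lfloor1/(32m^2\beta)\rfloor$. Since $k\leqslant c\beta^{-d/(4d+2)}$, a small $c$ ensures that $N\leqslant n/2$ and $(N/n)^d\leqslant\eta/2$. Put

$$\psi(x)=m^2\beta\Big(\sum_{i=1}^nx_i\Big)^2\cdot\frac1{n-N}\sum_{l>N}x_l^{m-2}.$$

Every entry of $\nabla^2\psi(\mathbf 1)$ is at least $2m^2\beta$, so the representation entries are at least $\beta$ by (2.1). The row sums are at most

$$m\beta\Big(2n+\frac{(m-2)n^2}{n-N}\Big)\leqslant2m^2\beta n\leqslant\frac1{16}.$$

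For $x$ as in (3.2), put $v=(\sum_{l>N}x_l^m)^{1/m}$ and $u=(N/n)^{d/m}$. Hölder's inequality gives

$$\sum_ix_i\leqslant n^{d/m}(u+v),\qquad \frac1{n-N}\sum_{l>N}x_l^{m-2}\leqslant2v^{m-2}n^{-(m-2)/m}.$$

Consequently,

$$\psi(x)\leqslant2m^2\beta n\,(u+v)^2v^{m-2}\leqslant\tfrac14(u^m+v^m)\leqslant\tfrac18\eta+\tfrac14v^m.$$

Also $\frac12\phi^-(x)\leqslant\frac12(1-\eta)(1-v^m)$. Adding these bounds and using $\eta\leqslant1/2$ proves (3.2). $\square$

*Remark* The stopping test $\bar\lambda-\underline\lambda<\varepsilon$ of [8] yields an estimate within $\varepsilon$. Theorem 3.3 therefore also bounds the time needed to pass that test.

## 4 Complexity Analysis for Algorithm 4.1

We now show that the exponents in Theorem 3.3 are attained. The outer iteration is an inexact Noda step for the linearized problem; compare [20–22]. Most of the work lies in solving its linear systems with few products.

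For $x>0$, put $D=\mathrm{diag}(x^{[m]})$ and define the symmetric nonnegative matrix $W$ by

$$w_{ij}=x_ix_j(\mathcal Ax^{m-2})_{ij}.$$

Then $(W\mathbf 1)_i=\lambda_i(x)x_i^m$, and

$$Wu=\frac1d\,x\circ\frac{\partial}{\partial t}\mathcal A(x+t\,x\circ u)^d\Big|_{t=0}.$$

Once $\mathcal Ax^d$ is known, interpolation in $t$ computes $Wu$ exactly from $d$ tensor–vector products at positive vectors.

**Algorithm 4.1**

Step 1 Put $H=1+2d\ln(2d/\beta)$, $\delta=\varepsilon/(6H)$ and $x=\mathbf 1$.

Step 2 Put $\nu=\bar\lambda(x)+\delta$. By the procedure in the proof of Theorem 4.8, find $y$ with

$$\tfrac12\mathbf 1\leqslant(\nu I-D^{-1}W)y\leqslant\tfrac32\mathbf 1.\tag{4.1}$$

Replace $x$ by $x\circ y^{[1/d]}$, scaled to have largest entry $1$.

Step 3 After $\lceil3H\ln(2/\varepsilon)\rceil$ passes through Step 2, output $\bar\lambda(x)$.

Below, $r=d$ when the class is $\mathrm{IP}(\beta)$, and $r=1$ when it is $\mathrm{EP}(\beta)$.

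**Lemma 4.2** *Let $\mathcal A$ belong to either class, and let $x>0$ satisfy $\bar\lambda(x)\leqslant2$. Then $x_{\min}\geqslant\beta\|x\|_1/(2d)$. There is also a vector $g>0$, computable from $x$, such that $W\geqslant gg^{\mathrm T}$ and*

$$g_i\|g\|_1\geqslant\Big(\frac{\beta s}{2d}\Big)^rx_i^m\qquad(i\notin S)$$

*whenever $S$ indexes $s$ largest entries of $x$.*

*Proof* By (2.1), $w_{ij}\geqslant(\beta/d)x_{\min}^{d-1}x_ix_j$. Summing the row of a smallest entry of $x$ gives $2x_{\min}^m\geqslant(\beta/d)x_{\min}^d\|x\|_1$, which is the first assertion.

For $\mathrm{IP}(\beta)$, take $g=(\beta x_{\min}^{d-1}/d)^{1/2}x$. Then $g_i\|g\|_1\geqslant(\beta\|x\|_1/(2d))^dx_i$, and $\|x\|_1\geqslant sx_i$ for $i\notin S$.

For $\mathrm{EP}(\beta)$, we have $w_{ij}\geqslant\beta\max\{x_i^dx_j,x_ix_j^d\}$. Take $g=\sqrt\beta\,x^{[m/2]}$. Then $g_i\|g\|_1\geqslant\beta sx_i^m$ for $i\notin S$. $\square$

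Taking $x=\mathbf 1$ shows that $n\leqslant2d/\beta$.

**Lemma 4.3** *For $\mathcal A\in\mathrm{IP}(\beta)$, Algorithm 4.1 keeps $x>0$ and $\nu\leqslant2$. Its output lies in $[\rho(\mathcal A),\rho(\mathcal A)+\varepsilon]$.*

*Proof* Write $\rho=\rho(\mathcal A)$ and $U=D^{-1}W$, and suppose that $x>0$ and $\nu\leqslant2$ at the current step. For $\alpha=(i_2,\dots,i_m)$, put $c_{i\alpha}=a_{i\alpha}x_{i_2}\cdots x_{i_m}/x_i^d$. By symmetry,

$$(Uv)_i=\sum_\alpha c_{i\alpha}\bar v_\alpha,\qquad \bar v_\alpha=\frac{v_{i_2}+\dots+v_{i_m}}d.$$

Let $x^*$ be a positive eigenvector for $\rho$, scaled so that $v_i=d\ln(x_i^*/x_i)$ has minimum $0$. Lemma 4.2, applied to $x$ and $x^*$, gives $v_i\leqslant H-1$. Since $e^t\geqslant1+t$,

$$\rho=\sum_\alpha c_{i\alpha}e^{\bar v_\alpha-v_i}\geqslant\lambda_i(x)+(Uv)_i-\lambda_i(x)v_i.$$

Hence $(\nu I-U)(\mathbf 1+v)\geqslant(\nu-\rho)\mathbf 1$. The row sums of $U$ are less than $\nu$, so $(\nu I-U)^{-1}\geqslant0$. Thus (4.1) implies

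$$0<y_i\leqslant\frac{3H}{2(\nu-\rho)}.$$

By the arithmetic–geometric mean inequality, the new vector $x^+$ satisfies

$$\lambda_i(x^+)\leqslant\frac{(Uy)_i}{y_i}\leqslant\nu-\frac1{2y_i}\leqslant\nu-\frac{\nu-\rho}{3H}.$$

The error $e_j=\bar\lambda(x)-\rho$ after $j$ passes therefore satisfies $e_{j+1}\leqslant(1-\frac1{3H})(e_j+\delta)$. It follows that

$$e_j\leqslant\Big(1-\frac1{3H}\Big)^je_0+\frac\varepsilon2.$$

Since $\rho+e_0\leqslant1$, this maintains $\nu\leqslant2$ and gives the final accuracy. $\square$

We turn to the linear systems. For symmetric $E\geqslant0$, the Laplacian $L_E=\mathrm{diag}(E\mathbf 1)-E$ has quadratic form $\frac12\sum_{i,j}e_{ij}(u_i-u_j)^2$.

For $\kappa\geqslant2$, call a symmetric matrix $M$ *$\kappa$-dominant* if its off-diagonal entries are nonpositive, its row sums are at least $1/\kappa$, and its size and spectral norm are at most $\kappa$. Such a matrix splits as $M=L+T$, where $L$ is a Laplacian and $T=\mathrm{diag}(M\mathbf 1)$. In particular, $M\succeq I/\kappa$.

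In the next four lemmas, $\kappa$ is known and $M$ is available only through products. To *solve* a system with right-hand side $b$ means to find its solution with Euclidean error at most $\kappa^{-a}\|b\|_2$. Here $a$ is any constant fixed in advance, on which the implied constants may depend.

The first lemma handles many systems with one small matrix. It combines sparse recovery with a volume argument related to the superlinear convergence of Krylov methods [23].

**Lemma 4.4** *Let $M$ be $\kappa$-dominant of size $s$. Any $R$ systems with matrix $M$, with adaptively chosen right-hand sides, can be solved with $O(\sqrt s\ln^2\kappa+R\ln\kappa)$ products in total.*

*Proof* The matrix $A=I-M/\kappa$ is nonnegative, with row sums at most $1-\kappa^{-2}$. Take $\Phi$ from Lemma 2.7 with $t=\lceil\sqrt s\rceil$, and put

$$\zeta=C_0\sqrt{\ln(es)/t},\qquad \ell=1/(16\zeta^2).$$

With $t+1$ products we learn $\Phi z$ and $\mathbf 1^{\mathrm T}z$ for every row $z$ of $A$. Choose any $z'\geqslant0$ with the same data.

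Let $\omega(\tau)=\sum_j\min\{z'_j,\tau\}$. If $z'$ has more than $\ell$ nonzero entries, continuity gives $\tau>0$ with $\omega(\tau)=\ell\tau$. Otherwise take $\tau=0$. In both cases $\omega:=\omega(\tau)=\ell\tau$, and at most $\ell$ entries of $z'$ exceed $\tau$. Put $\hat z_j=\max\{z'_j-\tau,0\}$.

The vector $e=z'-z$ has sum zero and satisfies $e\leqslant z'$. Hence

$$\|e\|_2\leqslant\zeta\|e\|_1\leqslant2\zeta\big(\omega+\sqrt\ell\,\|e\|_2\big),$$

so $\|e\|_2\leqslant4\zeta\omega$. Also $\|z'-\hat z\|_2\leqslant\sqrt{\tau\omega}=4\zeta\omega$. Therefore

$$\|z-\hat z\|_2\leqslant8\zeta\omega\leqslant8\zeta(1-\mathbf 1^{\mathrm T}\hat z).$$

Let $\hat A$ have the rows $\hat z$, and put $B=(I-\hat A)^{-1}(A-\hat A)$. The matrix $(I-\hat A)^{-1}$ is nonnegative and maps $\mathbf 1-\hat A\mathbf 1$ to $\mathbf 1$. Each row of $B$ thus has norm at most $8\zeta$, and

$$\|B\|_F^2\leqslant h:=64\zeta^2s=O(\sqrt s\ln\kappa).$$

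We have $I-A=(I-\hat A)(I-B)$. Both factors and their inverses have norm $\kappa^{O(1)}$, and a product with $B$ costs one product with $M$. It is enough to halve a residual for $I-B$ a total of $O(R\ln\kappa)$ times.

Across all systems, maintain an orthonormal list of vectors whose products with $B$ are known. Let $V$ be their span and $\Pi$ its orthogonal projector. Given a residual $b\ne0$, choose $(u,\alpha)\neq0$ with $(I-B\Pi)u=\alpha b$. If $u\in V$, then $\alpha\ne0$ and $u/\alpha$ is an exact correction. Otherwise scale the pair so that $v=u-\Pi u$ is a unit vector, compute $Bv$, and append $v$ to the list. Then

$$(I-B)u=\alpha b-Bv.$$

Let $\xi$ be the distance from $(I-B)v$ to $(I-B)V$, with $V$ taken before the addition. There are three cases.

1. If $\|Bv\|_2>1/8$, then $\xi\leqslant1+\|Bv\|_2\leqslant\exp(8\|Bv\|_2^2)$.
2. If $\|Bv\|_2\leqslant1/8$ and $\|\alpha b\|_2\geqslant1/4$, the correction $u/\alpha$ halves the residual, and $\xi\leqslant9/8$.
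3. Otherwise $\xi\leqslant\|(I-B)u\|_2\leqslant3/8$.

We change the residual only in the second case. Let $k_1,k_2,k_3$ count the cases. Orthonormality gives $\sum\|Bv\|_2^2\leqslant h$, so $k_1\leqslant64h$.

The product of all the $\xi$ equals the product of the singular values of $I-B$ restricted to the final $V$. All these singular values are at least $\kappa^{-O(1)}$. At most $4h$ are below $1/2$, because at most $4h$ singular values of $B$ exceed $1/2$. Thus

$$2^{-(k_1+k_2+k_3)}\kappa^{-O(h)}\leqslant e^{8h}(9/8)^{k_2}(3/8)^{k_3}.$$

This gives $k_3=O(h\ln\kappa+k_2)$. Since $k_2=O(R\ln\kappa)$, the lemma follows. $\square$

The next lemma makes all unknown edges meet a small set of indices. Its test sets are those of Kautz and Singleton [24].

**Lemma 4.5** *Let $M=L+T$ be $\kappa$-dominant of size $s\leqslant q^8$, where $q$ is prime. With $O(q^2)$ products one can specify a set $C$, with $|C|\leqslant28\ln(2s)\lceil s/q\rceil$, and a Laplacian $L_1$ such that*

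(1) $L\preceq L_1\preceq30qL$;

(2) *a product with $L_1$ costs $O(1)$ products with $M$;*

(3) *the principal submatrix of $L_1$ outside $C$ is known.*

*Proof* The matrix $A=\kappa I-M$ is nonnegative, and $L_A=L$. Label the indices $j$ by distinct polynomials $f_j$ of degree at most $7$ over $\mathbb F_q$, taken from $\lceil s/q\rceil$ cosets of the constants. For $a,b\in\mathbb F_q$, the test set $C_{ab}=\{j:f_j(a)=b\}$ has at most $\lceil s/q\rceil$ elements. Compute all $A\mathbf 1_{C_{ab}}$. These products also determine $A\mathbf 1$.

Let $\hat a_{ij}$ be the least $(i,j)$ entry among all symmetric nonnegative matrices with the same test products. Then $\hat A$ is known and symmetric, and $E=A-\hat A\geqslant0$.

Fix a row $i$, and put $t_i=(E\mathbf 1)_i$ and $X_{ab}=(E\mathbf 1_{C_{ab}})_i$. For each $j$, the definition of $\hat a_{ij}$ gives a matrix $E'\geqslant0$ with the same test products as $E$ and with $e'_{ij}=0$. Distinct labels agree at no more than seven points. Evaluating the tests on $E'$ therefore gives $\sum_aX_{a,f_j(a)}\leqslant7t_i$. Hence

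$$\sum_{a,b}X_{ab}=qt_i,\qquad \sum_{a,b}X_{ab}^2=\sum_je_{ij}\sum_aX_{a,f_j(a)}\leqslant7t_i^2.$$

The tests with $X_{ab}\geqslant t_i/(2q)$ contribute at least $qt_i/2$ to the first sum. By the Cauchy–Schwarz inequality there are at least $q^2/28$ of them. A greedy choice of at most $28\ln(2s)$ tests thus includes such a test for every row. Their union $C$ satisfies

$$(E\mathbf 1_C)_i\geqslant t_i/(2q)\quad\text{for all }i.\tag{4.2}$$

Define $\Pi$ by $\pi_{ii}=1$ for $i\in C$, and by $\pi_{ic}=e_{ic}/(E\mathbf 1_C)_i$ for $i\notin C$, $c\in C$ and $t_i>0$. All other entries are zero. With $\Gamma=\mathrm{diag}(t_i)$, put

$$E_1=\Gamma\Pi+\Pi^{\mathrm T}\Gamma,\qquad E_2=\Pi^{\mathrm T}E\Pi,\qquad L_1=L_{\hat A}+3L_{E_1}+3L_{E_2}.$$

The quadratic form of $L_{E_1}$ is $\sum_{i,c}t_i\pi_{ic}(u_i-u_c)^2$, so (4.2) gives $L_{E_1}\preceq2qL_E$. Multiply

$$(u_i-u_j)^2\leqslant3\left[(u_i-u_c)^2+(u_c-u_{c'})^2+(u_{c'}-u_j)^2\right]$$

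by $e_{ij}\pi_{ic}\pi_{jc'}/2$ and sum. This gives $L_E\preceq3(L_{E_1}+L_{E_2})$. Exchanging the roles of $(i,j)$ and $(c,c')$ in the displayed inequality gives $L_{E_2}\preceq3(L_{E_1}+L_E)$. Thus

$$L_E\preceq3(L_{E_1}+L_{E_2})\preceq(24q+9)L_E,$$

which proves (1).

Since $E$ is symmetric, a product with either $\Pi$ or $\Pi^{\mathrm T}$ costs one product with $E$. This proves (2). Finally, $E_1$ and $E_2$ vanish on the block outside $C$, and their row sums can be computed. This proves (3). $\square$

We now alternate this reduction with elimination, as in recursive Laplacian solvers [25].

**Lemma 4.6** *Let $M=L+T$ be $\kappa$-dominant of size $s$. One can specify a symmetric matrix $J$ with*

$$M\preceq J\preceq60^4\sqrt s\,L+T,$$

*such that any $R$ adaptively chosen systems with matrix $J$ can be solved with $O(s^{1/4}\ln^4\kappa+R\ln\kappa)$ products with $M$, including the preparation.*

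*Proof* Fix a prime $q\in[s^{1/8},2s^{1/8}]$ and apply Lemma 4.5. Let $F$ be the complement of $C$, put $M_1=L_1+T$, and form the Schur complement

$$M'=(M_1)_{CC}-(M_1)_{CF}(M_1)_{FF}^{-1}(M_1)_{FC}.$$

The matrix $(M_1)_{FF}^{-1}$ is known and nonnegative. A product with $M'$ therefore costs $O(1)$ products with $M$, and the off-diagonal entries of $M'$ are nonpositive. Also $\|M'\|_2\leqslant\|M_1\|_2$ and

$$M'\mathbf 1=T_{CC}\mathbf 1-(M_1)_{CF}(M_1)_{FF}^{-1}T_{FF}\mathbf 1\geqslant T_{CC}\mathbf 1.$$

So $M'$ is $30q\kappa$-dominant. Write its splitting as $M'=L'+T'$, and extend matrices on $C$ by zeros.

We claim that $L'\preceq L_1$. Replacing $T$ by $\tau T$, where $0<\tau\leqslant1$, increases $(M_1)_{FF}^{-1}$ entrywise. The resulting Schur complement $M'_\tau$ has nonnegative row sums, and its edge weights are at least those of $L'$. Hence $L'\preceq M'_\tau\preceq L_1+\tau T$. Letting $\tau\to0$ proves the claim.

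Using the same $q$ at every level, define

$$J_0(M)=M,\qquad J_j(M)=M_1+\big(J_{j-1}(M')-M'\big).$$

We show by induction that $0\preceq J_j(M)-M\preceq((30q)^j-1)L$. The lower bound follows from $L\preceq L_1$. For the upper bound, the claim gives

$$J_j(M)-M\preceq L_1-L+\big((30q)^{j-1}-1\big)L_1\preceq\big((30q)^j-1\big)L.$$

Thus $J=J_4(M)$ satisfies the stated inequalities.

The matrix $J_j(M)$ has the same $FF$ and $FC$ blocks as $M_1$, and its Schur complement is $J_{j-1}(M')$. Block elimination reduces a system with $J$ to one with the fourth reduced matrix. It costs $O(1)$ products and amplifies errors by $\kappa^{O(1)}$. The fourth reduced matrix is $\kappa^{O(1)}$-dominant and has size $O(\sqrt s\ln^4(2s))$. Apply Lemma 4.4 to it. The four reductions themselves cost $O(q^2)=O(s^{1/4})$ products. $\square$

**Lemma 4.7** *Let $M$ be $\kappa$-dominant, with known bounds $m_{ii}\leqslant\Delta_i\leqslant\kappa$. Let a set $S$ of $s\geqslant0$ indices and $\gamma\in(0,1]$ be given, with $(M\mathbf 1)_i\geqslant\gamma\Delta_i$ for $i\notin S$. Then a system with matrix $M$ can be solved with*

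$$O\big(s^{1/4}\ln^4\kappa+\gamma^{-1/2}\ln^2\kappa\big)$$

*products.*

*Proof* Apply Lemma 4.6 to $M_{SS}=L+T$, and put $Y=J\oplus\mathrm{diag}(\Delta_i)_{i\notin S}$. The first block is absent if $s=0$. Positive semidefiniteness and diagonal dominance give

$$M\preceq2(M_{SS}\oplus M_{S^cS^c})\preceq4Y.$$

In the other direction, the identity

$$u^{\mathrm T}Mu=\sum_{i<j}|m_{ij}|(u_i-u_j)^2+\sum_i(M\mathbf 1)_iu_i^2$$

gives $u_S^{\mathrm T}Lu_S\leqslant u^{\mathrm T}Mu$ and $\sum_{j\notin S}\Delta_ju_j^2\leqslant u^{\mathrm T}Mu/\gamma$. We have $T_{ii}=(M\mathbf 1)_i+\sum_{j\notin S}|m_{ij}|$. Using $u_i^2\leqslant2(u_i-u_j)^2+2u_j^2$, we obtain

$$u_S^{\mathrm T}Tu_S\leqslant2u^{\mathrm T}Mu+2\sum_{j\notin S}\Delta_ju_j^2.$$

Hence $Y\preceq O(\sqrt s+1/\gamma)M$. By Lemma 2.8, conjugate gradients with preconditioner $Y^{-1}$ need $R=O((s^{1/4}+\gamma^{-1/2})\ln\kappa)$ steps.

It remains to allow inexact solves with $Y$. By orthogonalization and linearity, we need to apply the preconditioner only to orthonormal vectors $b_1,b_2,\dots$. Compute $y_j$ with $\|y_j-Y^{-1}b_j\|_2\leqslant\tau$, and return

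$$\tilde y_j=y_j+\sum_{i<j}(b_j^{\mathrm T}y_i-b_i^{\mathrm T}y_j)b_i.$$

After the run, extend the $b_j$ to an orthonormal basis, with $y_j=Y^{-1}b_j$ for the added vectors. Define a symmetric matrix $N$ by $b_i^{\mathrm T}Nb_j=b_i^{\mathrm T}y_j$ for $i\geqslant j$. Then $Nb_j=\tilde y_j$, so the run was an exact run with preconditioner $N$.

In this basis, every entry of $N-Y^{-1}$ has absolute value at most $\tau$. A choice $\tau=\kappa^{-O(1)}$ thus gives $\frac12Y^{-1}\preceq N\preceq\frac32Y^{-1}$. The bound on $R$ persists, and Lemma 4.6 gives the total cost. $\square$

**Theorem 4.8** *On $\mathrm{IP}(\beta)$ with $r=m-1$, and on $\mathrm{EP}(\beta)$ with $r=1$, Algorithm 4.1 can be carried out deterministically in exact arithmetic with*

$$O\left(\min\left\{\beta^{-\frac r{4r+2}},\ \varepsilon^{-1/2},\ n^{1/4}\right\}\Lambda^6\right)$$

*tensor–vector products, all at positive vectors. Its output is within $\varepsilon$ of $\rho(\mathcal A)$.*

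*Proof* By Lemma 4.3, it suffices to find $y$ satisfying (4.1) in each of $O(\Lambda^2)$ passes. Take $g$ from Lemma 4.2 and put

$$M=\nu D-W+gg^{\mathrm T}.$$

Its off-diagonal entries are nonpositive, and

$$m_{ii}\leqslant\Delta_i:=2x_i^m,\qquad (M\mathbf 1)_i\geqslant\delta x_i^m+g_i\|g\|_1.$$

Since $\beta/(2d)\leqslant x_i\leqslant1$ and $n\leqslant2d/\beta$, it is $\kappa$-dominant for $\kappa=(2d/\beta)^m/\delta$. Here $\ln\kappa=O(\Lambda)$. Lemma 4.7 applies with each of the following choices.

1. Take all indices for $S$, and $\gamma=1$. The cost is $O(n^{1/4}\Lambda^4)$.
2. Take $S=\varnothing$ and $\gamma=\delta/2$. The cost is $O(\varepsilon^{-1/2}\Lambda^4)$.
3. If $s=\lceil\beta^{-2r/(2r+1)}\rceil<n$, let $S$ index $s$ largest entries of $x$, and take $\gamma=\frac12(\beta s/(2d))^r$. Both $s^{1/4}$ and $\gamma^{-1/2}$ are $O(\beta^{-r/(4r+2)})$, so the cost is $O(\beta^{-r/(4r+2)}\Lambda^4)$. If $s\geqslant n$, the first choice already gives this bound.

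Using the best choice, compute approximations $y'$ to $M^{-1}D\mathbf 1$ and $y''$ to $M^{-1}g$. The exact solution $y^*$ of $(\nu D-W)y^*=D\mathbf 1$ satisfies $0<y^*\leqslant\mathbf 1/\delta$ and

$$y^*=M^{-1}D\mathbf 1+(g^{\mathrm T}y^*)M^{-1}g.$$

All norms involved, including that of $D^{-1}$, are $\kappa^{O(1)}$. For a sufficiently large fixed accuracy exponent, some vector $y'+\alpha y''$ therefore satisfies (4.1). After computing $Wy'$ and $Wy''$, we find a suitable $\alpha$ by solving linear inequalities in one variable. Each matrix product costs $d$ tensor–vector products, and the theorem follows. $\square$

*Remark* Only products with $\mathcal A$ are counted. The auxiliary work includes linear programming and the choice of $\Phi$, and we make no claim about its running time or numerical stability.

## 5 Comparison of the Bounds

Theorems 3.3 and 4.8 identify the optimal exponents.

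**Corollary 5.1** *Fix $m\geqslant2$ and $a\geqslant1/2$. For deterministic methods, as $\beta\to0$,*

$$\mathrm{comp}(\mathrm{IP}(\beta),\beta^a)=\beta^{-\frac{m-1}{4m-2}+o(1)},\qquad \mathrm{comp}(\mathrm{EP}(\beta),\beta^a)=\beta^{-\frac16+o(1)}.$$

The table lists the exponents of $1/\beta$ at these accuracies.

| Order $m$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| NQZ guarantee of [5] on $\mathrm{EP}(\beta)$ | 1 | 1 | 1 | 1 |
| Optimal on $\mathrm{EP}(\beta)$ | 1/6 | 1/6 | 1/6 | 1/6 |
| Optimal on $\mathrm{IP}(\beta)$ | 1/6 | 1/5 | 3/14 | 9/38 |

For symmetric tensors of order $m\geqslant3$, weakening essential positivity to indirect positivity therefore costs a power of $1/\beta$ in the worst case, even for the best deterministic method.

**Example 5.2** Consider symmetric $n\times n$ matrices with entries at least $n^{-2}$ and row sums at most $1$, and take $\varepsilon=n^{-2}$. Every deterministic method needs $\Omega(n^{1/4})$ products in the worst case to estimate the Perron root, and $O(n^{1/4}\ln^6n)$ products suffice. Without the sign condition, order $n$ products are needed at accuracy of this order [10]. The same two bounds hold on $\mathrm{IP}(n^{-2})$ and $\mathrm{EP}(n^{-2})$ in dimension $n$, for every fixed order.
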